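# The Confidence Mask Filters Label Noise: Optimal Tracking by CAdam and a Separation from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning systems must follow a moving target while learning from unreliable labels. CAdam was proposed for this setting: it runs Adam but skips every coordinate in which momentum and gradient disagree in sign. Its advantage under noise and distribution shift has so far rested on experiments. We prove that advantage for the unmodified algorithm with fixed momentum parameters. In $d$-dimensional online least squares with a target moving at speed $\delta$, CAdam has error $O(d\delta+(\tau^2d\delta)^{1/3})$, where $\tau$ is the noise level of the *cleanest* constant fraction of the labels. This is the minimax rate for a stream in which all labels are that clean. Under every learning-rate schedule, Adam has error $\Omega((\sigma^2d\delta)^{1/3})$, where $\sigma$ is the noise level of the *noisiest* constant fraction. When $\tau=0$, CAdam keeps its rate even if a small, dimension-free fraction of the labels is poisoned, while Adam can have constant error. The upper bound follows from a general theorem for stochastic non-convex objectives that allows infinite variance.

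## 1 Introduction

A model trained on a stream has two reasons to disagree with its latest label: the target may have moved, or the label may be wrong. The first calls for a fast response and the second for none. Adam [1] treats both by averaging gradients, so its learning rate trades lag against noise.

Wang et al. [2] proposed **CAdam** to improve on this trade-off. In their image experiments, CAdam with 40% of the batches relabeled at random is about as accurate as Adam on clean data. Their theorem, however, covers only exact gradients of a fixed objective. They leave open both a stochastic analysis and a proof that CAdam is strictly better than Adam.

It is not obvious that the mask can help by more than a constant factor. A large corrupted gradient drags the momentum to its own side, so it passes the test. Near the optimum, about half of all updates are discarded, which looks like halving the learning rate.

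We show that the benefit comes from how the mask treats the *clean* samples. Near the optimum a clean gradient is tiny, and Adam gives it a tiny weight. In CAdam its sign decides whether a full-sized step is taken. The noisy samples keep the momentum large, and the clean samples steer it.

The paper makes three contributions.

1. **Optimal tracking.** CAdam on the ordinary squared loss attains the minimax tracking rate of the uncorrupted problem, even when most labels are corrupted (Theorem 3.1 and Proposition 3.3).
2. **Separation from Adam.** We prove a lower bound for Adam that holds for each noise law in the unpoisoned model and each learning-rate schedule (Theorem 3.2). For slow drift, CAdam is never worse by more than a constant factor, and it can be better by an unbounded factor.
3. **Stochastic non-convex convergence.** We prove a general guarantee for fixed $\beta_1,\beta_2$. Its rate depends on neither the scale of the corruption nor $1/\epsilon$ (Theorem 4.4).

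## 2 Details of the Confidence Mask

**Notations.**

- $\theta_t^*\in\mathbb R^d$ is a deterministic target with $\|\theta_{t+1}^*-\theta_t^*\|\le\delta$. Norms are Euclidean unless marked.
- $e_t=\theta_{t-1}-\theta_t^*$ is the error before sample $t$ is seen. The starting point $\theta_0$ is deterministic.
- $g_t$ is the stochastic gradient and $s_t=\operatorname{sgn}(g_t)$.
- The hyperparameters are fixed, with $0<\beta_1<\sqrt{\beta_2}<1$ and $\epsilon>0$.
- Positive constants $c,C$ depend only on $\beta_1,\beta_2$ and the noise-shape parameters $q,\nu,K$ introduced below.

**Algorithm.** Starting from $m_0=v_0=0$, compute coordinatewise

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad Q_t=\sqrt{\frac{v_t}{1-\beta_2^t}}+\epsilon,\qquad a_t=\frac{\hat m_t}{Q_t},\qquad u_t=a_t\,\mathbb I(m_tg_t>0).$$

Adam sets $\theta_t=\theta_{t-1}-\alpha_ta_t$. CAdam sets $\theta_t=\theta_{t-1}-\alpha u_t$.

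**Comparison with Adam.** In one coordinate, Adam's direction is a weighted vote of past signs:

$$a_t=\sum_{j=0}^{t-1}w_{t,j}s_{t-j},\qquad w_{t,j}=\frac{\pi_j|g_{t-j}|}{Q_t},\qquad \pi_j=\frac{(1-\beta_1)\beta_1^j}{1-\beta_1^t}.$$

Lemma B.1 gives an exact counterpart for CAdam. Whenever $g_t\neq0$,

$$u_t=\sum_{j=0}^{t-1}I_{t,j}s_{t-j},\qquad I_{t,0}\ge\tfrac12|a_t|,\qquad \tfrac12w_{t,j}\le I_{t,j}\le w_{t,j}\quad(j\ge1).\tag{1}$$

The old votes keep their weights up to a factor of two. The newest vote has at least half the weight of the whole Adam step, **however small the newest gradient is**.

## 3 Online Regression with Distribution Shift and Label Noise

### 3.1 Setting

The learner observes $x_t\sim N(0,I_d)$ and $y_t=\langle x_t,\theta_t^*\rangle+\xi_t$, where the pairs $(x_t,\xi_t)$ are i.i.d. It uses the squared loss with batch size one, so $g_t=x_t(\langle x_t,e_t\rangle-\xi_t)$.

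Independently of $x_t$, a sample is *poisoned* with probability $\lambda$ and *ordinary* otherwise.

- On ordinary samples, $\xi$ is independent of $x$, and the distribution function of $|\xi|$ is concave on $[0,\infty)$. This includes all mixtures of exact labels with centered Gaussian, uniform, Laplace and Cauchy noise.
- On poisoned samples, $\xi$ may depend on $x$ in any way. We exclude ties by assuming $\mathbb P(\xi=\langle x,e\rangle)=0$ for each $e\ne0$.

Two scales $0\le\tau\le\sigma$ describe the noise:

$$\mathbb P(\text{ordinary},\,|\xi|\le\tau)\ge p>0,\qquad \mathbb P(\text{ordinary},\,|\xi|\ge\sigma)\ge q>1-\beta_2^2.$$

We also assume $\mathbb E|\xi/\sigma|^\nu\le K$ and $\epsilon\le K\sigma$ for some $\nu>0$ and $K\ge1$. For the default $\beta_2=0.999$, one may take $q=0.2\%$. The noise need not have a mean.

### 3.2 Main Results

**Theorem 3.1 (CAdam).** Let $\delta>0$ and

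$$\gamma=\frac{d\delta}{p^2}+\Big(\frac{\tau^2d\delta}{p^2}\Big)^{1/3}+\frac{\lambda\tau}{p}.$$

Suppose $\lambda\le cp$ and $\gamma\le c\sigma/\log^2(2d/p)$. There is a constant learning rate $\alpha\asymp p\gamma^2/(d(\gamma+\tau))$ such that, for every target path,

$$\mathbb E\exp(c\|e_t\|/\gamma)\le C\qquad\text{for all }t\ge C\,\frac d{p^2}\Big(1+\frac\tau\gamma\Big)^2\Big(1+\frac{\|e_1\|}\gamma\Big).$$

In particular, $(\mathbb E\|e_t\|^2)^{1/2}\le C\gamma$ at these times.

The scale $\sigma$ appears only through the requirement that the accuracy sought lies below it.

### 3.3 Effect of Removing the Mask

**Theorem 3.2 (Adam).** Let $\theta_t^*=(\delta t,0,\dots,0)$ with $\delta>0$. Run Adam with any deterministic schedule $\alpha_t\ge0$, and put $R_\infty=\limsup_t(\mathbb E\|e_t\|^2)^{1/2}$.

1. If $\lambda=0$ and $d\delta\le c\sigma$, then $R_\infty\ge c(\sigma^2d\delta)^{1/3}$ for every noise law in Section 3.1.
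2. If poisoned samples have $\xi_t=-\sigma\operatorname{sgn}(x_{t,1})$, then $R_\infty\ge c\lambda\sigma$, however small $\delta$ is.

For comparison, we record the standard limit on all algorithms.

**Proposition 3.3.** Suppose every label has independent $N(0,\tau^2)$ noise, with $\tau\geq 0$. For every algorithm and every sufficiently large $t$, some target path gives $(\mathbb E\|e_t\|^2)^{1/2}\ge c\,(d\delta+(\tau^2d\delta)^{1/3})$.

Adding independent corruption cannot make this problem easier, since a learner could add it itself. For constant $p$ and small $\delta$, the errors therefore compare as follows.

| Stream | CAdam | Adam, any schedule |
|---|---|---|
| A fraction of labels has noise $\le\tau$, no poison | $O(d\delta+(\tau^2d\delta)^{1/3})$, minimax | $\Omega((\sigma^2d\delta)^{1/3})$ |
| A fraction of labels is exact, no poison | $O(d\delta)$, minimax | $\Omega((\sigma^2d\delta)^{1/3})$ |
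| A fraction is exact, and a fraction $\lambda\le cp$ is poisoned | $O(d\delta)$, minimax | $\Omega(\lambda\sigma)$ for some poison |

When $\lambda=0$, we may always take $\tau=\sigma$, because Markov's inequality and concavity give $\mathbb P(|\xi|\le\sigma)\ge\frac12(2K)^{-1/\nu}$. So for $d\delta\le c\sigma/\log^6(2d)$ and *each* noise law in the model, CAdam's limiting error on its worst target path is at most a constant times that of optimally scheduled Adam.

## 4 Convergence Analysis

Theorem 3.1 is a case of a result for non-convex objectives $f_t(\theta)=F(\theta-\theta_t^*)$ with $\inf F=0$. Let $g_t=G(e_t,\omega_t)$, where the samples $\omega_t$ are i.i.d. Below, $G_i(e)$ denotes the random variable $G_i(e,\omega)$, and all conditions hold for every $i,e,e'$.

**Assumption 4.1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $(\mathbb E|G_i(e)-G_i(e')|^4)^{1/4}\le L\|e-e'\|$.

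**Assumption 4.2 (Noise scale).** We have $\epsilon\le K\sigma$, and there are $L$-Lipschitz functions $S_i\ge\sigma$ with

$$\mathbb P(|G_i(e)|\ge S_i(e))\ge q>1-\beta_2^2,\qquad \mathbb E|G_i(e)/S_i(e)|^\nu\le K.$$

**Assumption 4.3 (Informative signs).** If $\partial_iF(e)\ne0$, then $G_i(e)\ne0$ almost surely. There are $\rho\in(0,1]$ and $\tau,\lambda\ge0$ such that, for all intervals $J_1,\dots,J_d\subseteq(0,\infty)$, possibly empty,

$$\sum_i\partial_iF\;\mathbb E\big[\operatorname{sgn}(G_i)\,\mathbb I(|G_i|\in J_i)\big]\ \ge\ \rho\sum_{i:\,J_i=(0,\infty)}\frac{(\partial_iF)^2}{\|\nabla F\|+\tau}-\lambda\|\nabla F\|.$$

We use the convention $0/0=0$.

Assumption 4.3 says that the sign is informative overall and that no range of magnitudes is very misleading. Suppose, for example, that $G_i-\partial_iF$ is symmetric and unimodal, and has size at most $\tau+\|\nabla F\|$ with probability at least $\rho$. Then the assumption holds with $\lambda=0$, by (10) in Appendix C.

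**Theorem 4.4.** Under Assumptions 4.1–4.3 there is $\eta\in(0,1/3)$, depending only on $\beta_1,\beta_2,q,\nu,K$, with the following property. Given $\gamma>0$, set

$$\bar\rho=\frac{\rho\gamma}{\gamma+\tau},\qquad \kappa=\frac{\eta\bar\rho}{\sqrt d},\qquad \alpha=\frac{\eta\bar\rho\gamma}{Ld}.$$

Suppose $\lambda\le\eta\bar\rho$, $\delta\le\eta\bar\rho\alpha$ and $\gamma\log^2(1/\kappa)\le\sigma$. Then CAdam satisfies:

**(a)** For all $T\ge Cd\bar\rho^{-2}\big(1+LF(e_1)/\gamma^2\big)$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(e_t)\|\le9\gamma.$$

**(b)** If also $\|\nabla F\|^2\ge2\mu F$ with $0<\mu\le L$, then
$$\mathbb E\exp\Big(\frac{\sqrt{\mu F(e_t)}}\gamma\Big)\le C\qquad\text{for all }t\ge C\frac{Ld}{\mu\bar\rho^2}\Big(1+\frac{\sqrt{\mu F(e_1)}}\gamma\Big).$$

For a fixed objective, $\lambda=0$ and small $\gamma$, part (a) gives the complexity

$$O\Big(\frac{dLF(e_1)}{\rho^2}\Big(\frac1{\gamma^2}+\frac{\tau^2}{\gamma^4}\Big)\Big).$$

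The second term is the usual stochastic rate, but with the variance $d\tau^2$ of the clean batches alone. If a constant fraction of the batches is exact, the complexity has the order $\gamma^{-2}$ of noiseless gradient descent.

## 5 Related Work

**Masked Variants of Adam.** Wang et al. [2] prove an $O(\gamma^{-4})$ bound for CAdam with exact gradients and $\beta_1\to1$, under a weaker smoothness condition than ours. Liang et al. [3] introduced the mask concurrently. They prove continuous-time and one-step comparisons, and ask for a strict improvement in rate. Chang and Yuan [4] give an example in which the masked method fails under skewed noise. Grams [5] moves along $s_t|a_t|$. CAdam's direction is the average of that direction and Adam's, which is the elementary observation behind (1).

**Tracking under Distribution Shift.** The cube-root trade-off between drift and noise is known for SGD [6]. Sahu et al. [7] give tracking upper bounds for Adam under sub-Gaussian noise and a monotonicity condition on the preconditioned gradient. Those bounds depend on the overall noise level and on powers of $1/\epsilon$. Our proofs freeze the slowly moving parameter over short windows, a standard device in stochastic approximation [8].

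**Learning from Corrupted Labels.** The robustness of sign updates is well known. Bernstein et al. [9] analyze signSGD under symmetric unimodal noise. Safaryan and Richtárik [10] assume a lower bound on the probability of a correct sign, and Assumption 4.3 descends from these two conditions. For a static target, SGD on the $\ell_1$ loss tolerates oblivious outliers [11] and Massart corruption [12]. These methods are designed to discard the size of the gradient or the residual. What is new here is that the mask gives this robustness to an optimizer that uses the squared loss and both moment averages, and that the same optimizer provably lacks it without the mask.

## 6 Conclusion

Adam's tracking error is governed by its noisiest labels, and CAdam's by its cleanest. The reason is that the mask gives the newest gradient's sign a weight that does not vanish with its size. Under the stated noise conditions, this answers both theoretical questions left open in [2].

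## Appendix A. Limitation

The constants are not optimized, and those given by the proofs are large at the default $\beta_2$. The learning rate depends on the problem parameters. We do not claim optimality in $p$ or for the term $\lambda\tau/p$.

The regression results use isotropic Gaussian features, and distribution shift means a translation of the objective. The poisoning rule is fixed in advance. The tolerated fraction of poison depends on $q,\nu,K$, so it relies on ordinary noise of comparable scale being present. General skewed gradient noise is not covered.

Theorem 3.2 concerns fixed moment parameters with $1-\beta_2^2<q$. It does not apply to the limit $\beta_1=\beta_2=\epsilon=0$, in which both algorithms become signSGD.

## Appendix B. Proof for Non-convex Optimization

Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$, so that $e_t$ is $\mathcal F_{t-1}$-measurable. Put $b=\beta_1/\sqrt{\beta_2}<1$.

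### B.1 One coordinate

Fix a coordinate and a time $t$, and write $w_j=w_{t,j}$. We have

$$Q_t=\Big(\sum_{j<t}\varpi_jg_{t-j}^2\Big)^{1/2}+\epsilon,\qquad (1-\beta_2)\beta_2^j\le\varpi_j\le\beta_2^j,\qquad \pi_j\le\beta_1^j,$$

where $\varpi_j=(1-\beta_2)\beta_2^j/(1-\beta_2^t)$. Hence

$$w_j\le\pi_j/\sqrt{\varpi_j}\le Cb^j,\qquad |u_t|\le|a_t|\le C.\tag{2}$$

Let $M=\sum_{j\ge1}w_js_{t-j}$ and $H(z)=z+\max(-w_0,\min(z,w_0))$. Let $\zeta_1,\zeta_2,\dots$ be fair signs, independent of each other and of everything else. Define

$$I_{t,0}=\tfrac12\big(w_0+\max(w_0,|M|)\big),$$

and, for $j\ge1$,

$$X_j=\sum_{1\le k<j}w_ks_{t-k}+\sum_{k>j}w_k\zeta_k,\qquad I^\zeta_{t,j}=\tfrac14\big(H(X_j+w_j)-H(X_j-w_j)\big),\qquad I_{t,j}=\mathbb E_\zeta I^\zeta_{t,j}.$$

**Lemma B.1.**

1. The relations (1) hold, and $w_j/2\le I^\zeta_{t,j}\le w_j$ for $j\ge1$.
2. For $t\ge2$,
$$I_{t,0}\ge c|a_{t-1}|,\qquad \frac{c|g_t|}{|g_t|+Q_{t-1}}\le w_0\le|a_t|+C|a_{t-1}|.$$
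3. Fix $\zeta$ and all gradients except $g_{t-j}$. Then $I^\zeta_{t,j}$ (or $I_{t,0}$, if $j=0$) is a function of $z=|g_{t-j}|$. Each of its superlevel sets is a union of at most three disjoint intervals.
4. Let primes refer to a second gradient sequence, and put $\Delta=\sum_k\beta_2^{k/2}|g_{t-k}-g'_{t-k}|$. Then $|Q_t-Q_t'|\le\Delta$, and
$$\sum_k|w_ks_{t-k}-w_k's'_{t-k}|\le\frac{C\Delta}{Q_t},\qquad |I_{t,j}-I'_{t,j}|\le\frac{C\Delta}{Q_t}.$$

*Proof.* (1) For $g_t\ne0$ we have $u_t=s_t(s_tM+w_0)_+$. Checking the cases $|M|\le w_0$ and $|M|>w_0$ gives
$$u_t=s_tI_{t,0}+\tfrac12H(M).$$
Since $H$ is odd, $\mathbb E_\zeta H(\sum_{k\ge1}w_k\zeta_k)=0$. Replace $\zeta_j$ by $s_{t-j}$ for $j=1,2,\dots$ in turn. The $j$th replacement changes $\frac12\mathbb E_\zeta H$ by $s_{t-j}I_{t,j}$, which proves the identity. The bounds hold because $H$ has slopes in $[1,2]$ and $|a_t|\le w_0+|M|$.

(2) For $t\ge2$, both $\pi_0$ and $\varpi_0$ lie in $[c,1-c]$. Therefore $cQ_{t-1}\le Q_t\le Q_{t-1}+|g_t|$. Also $Q_tM=(1-\pi_0)\hat m_{t-1}$. These facts and $w_0\le|a_t|+|M|$ give the bounds on $w_0$. They also give
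$$I_{t,0}\ge c\,\frac{|g_t|+|\hat m_{t-1}|}{|g_t|+Q_{t-1}}\ge c\min(1,|a_{t-1}|),$$
which is at least $c|a_{t-1}|$ by (2).

(3) By homogeneity, the function is $P(z)/Q_t(z)$ with $P$ piecewise affine. For $j=0$ there is at most one kink. For $j\ge1$ the kinks can occur only at $\pi_jz=|Q_tw_0\pm Q_tX_j|$, and these two numbers do not depend on $z$. The function $Q_t(z)$ is convex. So for $\ell\ge0$, the function $P-\ell Q_t$ is concave on each of at most three pieces, and on each piece it is positive on an interval.

(4) The first claim is the triangle inequality. Next,
$$|w_ks_{t-k}-w'_ks'_{t-k}|\le\frac{\pi_k|g_{t-k}-g'_{t-k}|+w_k'|Q_t-Q_t'|}{Q_t}.$$
Sum over $k$ and use (2). Finally, $I_{t,j}$ is $C$-Lipschitz in the vector $(w_ks_{t-k})_k$ for the $\ell_1$ norm. ∎

**Lemma B.2.** Suppose $g_k=G(e'_k,\omega_k)$, where each $e'_k$ is $\mathcal F_{k-1}$-measurable. For $n\le t$, let $\mathcal E$ be the event that $|g_{t-k,i}|\ge\sigma$ for some $0\le k<n$. Then

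$$\mathbb P(\mathcal E^c\mid\mathcal F_{t-n})\le(1-q)^n,\qquad \mathbb E[Q_{t,i}^{-4}\,\mathbb I_{\mathcal E}\mid\mathcal F_{t-n}]\le C\sigma^{-4}.$$

If one prescribed gradient is replaced by zero, the same holds with exponent $n-1$.

*Proof.* Each gradient reaches size $\sigma$ with conditional probability at least $q$. The smallest such lag equals $k$ with probability at most $(1-q)^k$, and in that case $Q_{t,i}^2\ge(1-\beta_2)\beta_2^k\sigma^2$. The series $\sum_k(1-q)^k\beta_2^{-2k}$ converges. Deleting a gradient removes at most one factor $1-q$. ∎

**Lemma B.3.** Let $h_i:(0,\infty)\to[l_i,\bar h]$ with $l_i\ge0$. Suppose each superlevel set of $h_i$ is a union of at most three disjoint intervals. Then

$$\sum_i\partial_iF\;\mathbb E[\operatorname{sgn}(G_i)h_i(|G_i|)]\ge\bar\rho\sum_il_i\frac{(\partial_iF)^2}{\|\nabla F\|+\gamma}-3\bar h\lambda\|\nabla F\|.$$

*Proof.* Write $h_i=\int_0^{\bar h}\mathbb I(h_i>\ell)\,d\ell$ and apply Assumption 4.3 three times at each level. For $\ell<l_i$, the level set is the single interval $(0,\infty)$. Then use $\rho/(z+\tau)\ge\bar\rho/(z+\gamma)$ for $z>0$. ∎

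### B.2 Descent over two steps

Until $\eta$ is fixed at the end of the next proof, constants do not depend on $\eta$. Let $n$ be the least positive integer with $b^n\le\kappa$ and $(1-q)^n\le\kappa^2$. Then
$$n\le C\log(1/\kappa),\qquad \kappa n\le C,\qquad n^2\gamma\le C\sigma,\qquad \gamma\le\sigma.$$

**Lemma B.4.** Suppose $\nabla V=W\nabla F$, where $W>0$ and $\log W$ is $(L/\gamma)$-Lipschitz. Under the hypotheses of Theorem 4.4 there is a constant $c_0>0$ such that, for all $t>n$,

$$\mathbb EV(e_{t+2})\le\mathbb EV(e_t)-c_0\alpha\bar\rho\;\mathbb E\big[W(e_t)\big(\|\nabla F(e_t)\|-7\gamma\big)\big].$$

*Proof.* Define
$$D=W\nabla F,\qquad Z=W(\|\nabla F\|+\gamma),\qquad \Phi_i=D_i^2/Z.$$
A subscript $t$ means evaluation at $e_t$. Note that $\|D\|\le Z$ and $Z-2\gamma W\le\sum_i\Phi_i\le Z$. By (2),

$$\|e_{k+1}-e_k\|\le C\alpha\sqrt d=C\kappa\gamma/L.\tag{3}$$

So in one step, $\log W$ and $\log Z$ change by at most $C\kappa$, and $\nabla F$ changes by at most $C\kappa\gamma$. It follows that $\|D_{k+1}-D_k\|+\|\Phi_{k+1}-\Phi_k\|_1\le C\kappa Z_k$. Iterating gives

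$$e^{-C\kappa j}\le\frac{Z_{t-j}}{Z_t}\le e^{C\kappa j},\qquad \|D_t-D_{t-j}\|+\|\Phi_t-\Phi_{t-j}\|_1\le C\kappa je^{C\kappa j}Z_{t-j}.\tag{4}$$

Almost surely, $g_{t,i}=0$ only where $D_{t,i}=0$. We may therefore substitute (1) into $\langle D_t,u_t\rangle$.

*Step 1: the old signs do almost no harm.* Fix $1\le j\le n$. Define the *frozen* sequence by replacing $g_k$ with $G(e_{t-j},\omega_k)$ for $t-j<k\le t$. Let $\tilde I_{t,j}$ be the resulting vector of weights.

Condition on $\mathcal F_{t-j-1}$, on $\omega_{t-j+1},\dots,\omega_t$ and on $\zeta$. Only $g_{t-j}$ remains random in the frozen sequence. By Lemma B.1(3), Lemma B.3 applies with $l_i=0$ and $\bar h=Cb^j$. Together with (4), it gives

$$\mathbb E\langle D_{t-j},s_{t-j}\odot\tilde I_{t,j}\rangle\ge-Cb^j\lambda\,\mathbb EZ_t.\tag{5}$$

We now undo the freezing. Given $\mathcal F_{t-n-1}$, Assumption 4.1 and (3) show that the quantity $\Delta$ of Lemma B.1(4) has $L^4$ norm at most $Cj\kappa\gamma$ in each coordinate. On the event $\mathcal E$ of Lemma B.2, use Lemma B.1(4) and Cauchy–Schwarz. On $\mathcal E^c$, use (2). This yields

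$$\mathbb E\big[\|I_{t,j}-\tilde I_{t,j}\|^2\mid\mathcal F_{t-n-1}\big]^{1/2}\le C\kappa\sqrt d\,(j\gamma/\sigma+b^j).$$

We have $\|D_{t-j}\|\le CZ_{t-n}$, and $Z_{t-n}$ is $\mathcal F_{t-n-1}$-measurable. So replacing $\tilde I_{t,j}$ by $I_{t,j}$ in (5) costs at most $C\kappa\sqrt d\,(j\gamma/\sigma+b^j)\,\mathbb EZ_t$.

By (4), replacing $D_{t-j}$ by $D_t$ then costs at most $C\kappa\sqrt d\,jb^j\,\mathbb EZ_t$. The lags $j>n$ together contribute at most $C\sqrt d\,b^n\,\mathbb EZ_t$ in absolute value. Sum over $j$, using $n^2\gamma\le C\sigma$ and $\lambda\le\kappa\sqrt d=\eta\bar\rho$:

$$\sum_{j\ge1}\mathbb E\langle D_t,s_{t-j}\odot I_{t,j}\rangle\ge-C\eta\bar\rho\,\mathbb EZ_t.\tag{6}$$

*Step 2: the newest sign makes progress.* Condition on $\mathcal F_{t-1}$. By Lemma B.1(2) and (3), Lemma B.3 applies to $I_{t,0}$ with $l_i=c|a_{t-1,i}|$ and $\bar h=C$. Adding (6) gives

$$\mathbb E\langle D_t,u_t\rangle\ge c\bar\rho\,\mathbb E\sum_i\Phi_{t,i}|a_{t-1,i}|-C\eta\bar\rho\,\mathbb EZ_t.$$

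Add the same inequality at time $t+1$. By (4), replacing $D_{t+1},\Phi_{t+1}$ with $D_t,\Phi_t$ costs at most $C\kappa\sqrt d\,\mathbb EZ_t$. Since $|a_{t,i}|+|a_{t-1,i}|\ge cw_{t,0,i}$, we obtain

$$\mathbb E\langle D_t,u_t+u_{t+1}\rangle\ge c\bar\rho\,\mathbb E\sum_i\Phi_{t,i}w_{t,0,i}-C\eta\bar\rho\,\mathbb EZ_t.\tag{7}$$

*Step 3: the second moment does not stall the method.* For a large constant $\Lambda$ and $1\le k<t$, let

$$A_{k,i}=\big\{|g_{t-k,i}|>\Lambda\beta_2^{-k/4}S_i(e_{t-k})\big\}.$$

Given $\mathcal F_{t-k-1}$, this event has probability at most $\chi_k=K\Lambda^{-\nu}\beta_2^{k\nu/4}\le1$. Its union over $i$ has probability at most $\min(1,d\chi_k)\le\sqrt{d\chi_k}$. Write $\Phi_t=\Phi_{t-k}+(\Phi_t-\Phi_{t-k})$. By (4) and $\kappa\sqrt d\le1$,

$$\mathbb E\sum_i\Phi_{t,i}\mathbb I_{A_{k,i}}\le\big(\chi_k+C\kappa ke^{C\kappa k}\sqrt{d\chi_k}\big)\mathbb EZ_{t-k}\le Cke^{C\kappa k}\sqrt{\chi_k}\;\mathbb EZ_t.$$

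For all small enough $\eta$, the sum over $k$ is at most $C\Lambda^{-\nu/2}\mathbb EZ_t$. Fix $\Lambda$ so that this is at most $\frac12\mathbb EZ_t$.

By (3) and $\gamma\le\sigma$, we have $S_i(e_{t-k})\le(1+Ck)S_i(e_t)$. So on the $\mathcal F_{t-1}$-measurable event that no $A_{k,i}$ occurs for the given $i$,

$$Q_{t-1,i}\le\epsilon+\sum_{k\ge1}\beta_2^{(k-1)/2}|g_{t-k,i}|\le CS_i(e_t).\tag{8}$$

On that event, Lemma B.1(2) and Assumption 4.2 give $\mathbb E[w_{t,0,i}\mid\mathcal F_{t-1}]\ge c$. Hence

$$\mathbb E\sum_i\Phi_{t,i}w_{t,0,i}\ge c\,\mathbb E\Big[\sum_i\Phi_{t,i}-\tfrac12Z_t\Big]\ge\tfrac c2\,\mathbb E[Z_t-4\gamma W_t].\tag{9}$$

*Step 4: conclusion.* On the segment from $e_t$ to $e_{t+2}$ we have $\|D-D_t\|\le C\kappa Z_t$. Therefore

$$V(e_{t+2})-V(e_t)\le-\alpha\langle D_t,u_t+u_{t+1}\rangle+(2\delta+C\kappa\alpha\sqrt d)Z_t.$$

The last term is at most $C\eta\alpha\bar\rho Z_t$. By (7) and (9), there are constants $c_1,C_1$ with

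$$\mathbb EV(e_{t+2})-\mathbb EV(e_t)\le-\alpha\bar\rho\big(c_1\mathbb E[Z_t-4\gamma W_t]-C_1\eta\,\mathbb EZ_t\big).$$

Put $c_0=c_1/2$. Fix $\eta$ small enough for Step 3 and so that $C_1\eta\le c_0$ and $c_0\eta\le1$. The claim follows from $Z-8\gamma W=W(\|\nabla F\|-7\gamma)$. ∎

### B.3 Proof of Theorem 4.4

Smoothness and $F\ge0$ give $\|\nabla F\|^2\le2LF$. By (3) and $\kappa n\le C$, it follows that
$$\sqrt{F(e_t)}\le\sqrt{F(e_1)}+C\gamma/\sqrt L\qquad\text{for }t\le n+2.$$
With $\eta$ fixed, we also have $n\le Cd/\bar\rho^2$.

(a) Apply Lemma B.4 with $V=F$ and $W=1$, and sum over $t$:

$$\sum_{t=n+1}^T\mathbb E\|\nabla F(e_t)\|\le7\gamma T+\frac{4F(e_1)+C\gamma^2/L}{c_0\alpha\bar\rho}\le8\gamma T.$$

The first $n$ terms add at most $Cn(\sqrt{LF(e_1)}+\gamma)\le\gamma T$.

(b) Let $N=\sqrt{1+\mu F/\gamma^2}$ and $V=\exp N$, so that $W=\mu V/(2\gamma^2N)$. We have $\|\nabla N\|\le\sqrt{\mu L/2}/\gamma\le L/\gamma$. The derivative of $\log W$ in $N$ lies in $[0,1]$, so Lemma B.4 applies. Since $\|\nabla F\|\ge\gamma(N-1)$,

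$$W(\|\nabla F\|-7\gamma)\ge\frac{\mu V}{2\gamma}\Big(1-\frac8N\Big)\ge\frac\mu{4\gamma}(V-C).$$

Hence $\mathbb EV(e_{t+2})\le(1-\vartheta)\mathbb EV(e_t)+C\vartheta$ for $t>n$, where $\vartheta=c_0\eta\bar\rho^2\mu/(4Ld)<1$. Both $V(e_{n+1})$ and $V(e_{n+2})$ are at most $CV(e_1)$. Iterating along even and odd times proves (b). ∎

## Appendix C. Proof for Online Regression

We verify the assumptions of Section 4 for $F(e)=\frac12\|e\|^2$ and $G_i(e)=x_ir$, where $r=\langle x,e\rangle-\xi$. In these verifications, $e$ is a fixed vector with coordinates $e_i$.

**Smoothness.** Hölder's inequality gives $\|x_i\langle x,v\rangle\|_{L^4}\le105^{1/4}\|v\|$. We take $L=4$ and $\mu=1$.

**Noise scale.** Let $0<h\le1/4$, and condition on an ordinary sample with a given $|\xi|\ge\sigma$. We claim that $\mathbb P(|r|<h(\sigma+\|e\|))\le Ch$.

- If $\|e\|>\sigma$, the density of $\langle x,e\rangle$ is at most $1/\|e\|$.
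- If $\|e\|\le\sigma$, the relevant interval lies at distance at least $\sigma/2$ from zero, where every centered Gaussian density is at most $2/\sigma$.

Also $\mathbb P(|x_i|<h)\le h$. So $S_i(e)=h^2(\sigma+\|e\|)$ satisfies $\mathbb P(|G_i|\ge S_i)\ge q(1-Ch)$. This exceeds $1-\beta_2^2$ for a small constant $h$. Cauchy–Schwarz gives $\mathbb E|G_i/S_i|^{\nu/2}\le C$. Thus Assumption 4.2 holds with scale $h^2\sigma$ and adjusted shape parameters.

**Signs of ordinary samples.** Let $U$ be symmetric and unimodal. This means that, apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$. For $0<m\le m'$ and any interval $J\subseteq(0,\infty)$,

$$\mathbb P(m+U\in J)\ge\mathbb P(m+U\in-J),\qquad \mathbb E\operatorname{sgn}(m+U)=\mathbb P(|U|\le m)\ge\frac m{m'}\,\mathbb P(|U|\le m').\tag{10}$$

The first inequality compares the density at $z-m$ and $z+m$. The second is concavity of the distribution function of $|U|$.

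On an ordinary sample,
$$G_i=|x_i|\big(e_i|x_i|+U\big),\qquad U=\operatorname{sgn}(x_i)\Big(\sum_{k\ne i}x_ke_k-\xi\Big).$$
The variable $U$ is independent of $|x_i|$. Its law is the convolution of a centered Gaussian with the symmetrization of $\xi$. Wintner's theorem [13] states that a convolution of symmetric unimodal laws is symmetric unimodal, so (10) applies.

The first part of (10) shows that ordinary samples contribute nonnegatively to each term in Assumption 4.3. By Chebyshev's inequality, $\mathbb P(\text{ordinary},\,|U|\le2\|e\|+\tau)\ge3p/4$. So when $J_i=(0,\infty)$, their contribution is at least

$$|e_i|\cdot\mathbb P(|x_i|\ge1)\cdot\frac{|e_i|}{2\|e\|+\tau}\cdot\frac{3p}4\ \ge\ \frac p{10}\cdot\frac{e_i^2}{\|e\|+\tau}.$$

**Signs of poisoned samples.** Whatever the residual $r$ is,

$$\Big|\sum_ie_i\operatorname{sgn}(G_i)\,\mathbb I(|G_i|\in J_i)\Big|\le\sup_{z>0}\Big|\sum_ie_i\operatorname{sgn}(x_i)\,\mathbb I(z\in J_i/|x_i|)\Big|.$$

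Condition on $|x_1|,\dots,|x_d|$. The signs of $x$ remain independent and fair. Write each interval indicator as a difference of indicators of two upper half-lines, which splits the sum in two.

Upper half-lines are nested. So as $z$ varies, each of the two sums runs through partial sums of the terms $e_i\operatorname{sgn}(x_i)$ in a fixed order. By Doob's $L^2$ inequality, each has expected maximal absolute value at most $2\|e\|$. Poisoned samples therefore contribute at least $-4\lambda\|e\|$. Assumption 4.3 holds with parameters $(p/10,\tau,4\lambda)$.

**Proof of Theorem 3.1.** Apply Theorem 4.4(b) at accuracy $\gamma'=C_2\gamma$, for a large constant $C_2$. Then $\bar\rho\ge\frac p{20}\min(1,\gamma'/\tau)$. The three hypotheses hold as follows.

- $4\lambda\le\eta\bar\rho$ follows from $\lambda\le cp$ and $\gamma\ge\lambda\tau/p$.
- $\delta\le\eta^2\bar\rho^2\gamma'/(4d)$ follows from $\gamma\ge d\delta/p^2$ and $\gamma^3\ge\tau^2d\delta/p^2$.
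- Since $1/\kappa\le C\sqrt d\,(1+\sigma/\gamma)/p$, the assumption $\gamma\le c\sigma/\log^2(2d/p)$ gives $\gamma'\log^2(1/\kappa)\le h^2\sigma$ when $c$ is small.

Substituting $\bar\rho\asymp p\gamma/(\gamma+\tau)$ gives the stated learning rate and waiting time. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Comparison with a noise-only run

Suppose Adam satisfies $\mathbb E\|e_t\|^2\le R^2$ for all large $t$, where $R>0$. In D.1–D.3, all times $t$ are taken large enough. The threshold may depend on every parameter, but the constants do not.

Let a superscript $0$ denote quantities computed from the gradients $g_k^0=-x_k\xi_k$. Put $Y_{t,j}=w_{t,j}\odot s_{t-j}$, so that $a_t=\sum_jY_{t,j}$. For $j\le t/2$, let $\tilde Y_{t,j}$ be its frozen version, as in Step 1 of Lemma B.4.

Apply Lemma B.2 with $n=t$ and use $Q_{t,i}\ge\epsilon$. For large $t$, this gives $\mathbb EQ_{t,i}^{-4}\le C\sigma^{-4}$. The same bound holds for the frozen denominator, even with one gradient deleted. Lemma B.1(4) and Cauchy–Schwarz now give

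$$\mathbb E|a_{t,i}-a^0_{t,i}|\le CR/\sigma,\qquad \mathbb E|\tilde Y_{t,j,i}-Y^0_{t,j,i}|\le CR/\sigma.\tag{11}$$

A union bound over the events $A_{k,i}$ with $e\equiv0$, followed by (8), shows that $Q^0_{t-1,i}\le C\sigma$ with probability at least $1/2$. This event is independent of sample $t$. By Lemma B.1(2), it follows that $\mathbb Ew^0_{t,0,i}\ge c$.

### D.2 Proof of Theorem 3.2(2)

The gradient $g^0_{k,1}$ is symmetric on ordinary samples and equals $\sigma|x_{k,1}|$ on poisoned ones. The term $Y^0_{t,j,1}$ is odd in $g^0_{t-j,1}$ and has the same sign, so it has nonnegative mean.

For $j=0$, consider the event that sample $t$ is poisoned, $|x_{t,1}|\ge1$ and $Q^0_{t-1,1}\le C\sigma$. It has probability at least $c\lambda$, and on it $Y^0_{t,0,1}\ge c$. Thus $\mathbb Ea^0_{t,1}\ge c\lambda$.

If $R$ were a sufficiently small multiple of $\lambda\sigma$, then (11) would give $\mathbb Ea_{t,1}\ge0$. Hence $\mathbb Ee_{t+1,1}\le\mathbb Ee_{t,1}-\delta$ for all large $t$, contradicting $\mathbb E\|e_t\|^2\le R^2$. ∎

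### D.3 Proof of Theorem 3.2(1)

Assume $R_\infty<\infty$ and take $R=\max(2R_\infty,d\delta)$. We show that $R^3\ge c\sigma^2d\delta$. When $d\delta/\sigma$ is small, this forces $R=2R_\infty$ and proves the claim. We may assume that $R/\sigma$ is below any fixed small constant, since otherwise the inequality is immediate.

For a random vector $X$, use the norm
$$[X]=d^{-1/2}\sum_i\mathbb E|X_i|\le(\mathbb E\|X\|^2)^{1/2}.$$
For an interval $\mathcal I$ of large times, put
$$A_1=\sum_{t\in\mathcal I}\alpha_t,\qquad A_2=d\sum_{t\in\mathcal I}\alpha_t^2.$$

*Step 1: noise forces motion.* Given the magnitudes $(|g^0_{k,i}|)_k$, the sum $\sum_{\mathcal I}\alpha_ta^0_{t,i}$ is a linear combination of independent fair signs. The sign at time $k\in\mathcal I$ has coefficient at least $\alpha_kw^0_{k,0,i}$.

Khintchine's inequality states that $\mathbb E|\sum_kz_k\zeta_k|\ge(\sum_kz_k^2/2)^{1/2}$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. With Jensen's inequality and $\mathbb Ew^0_{k,0,i}\ge c$, we obtain

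$$\Big[v+\sum_{t\in\mathcal I}\alpha_ta_t^0\Big]\ge c_2\sqrt{A_2}\qquad\text{for every deterministic }v.\tag{12}$$

The same argument for a single time gives $[a_t^0]\ge c_2\sqrt d$, so $[a_t]\ge c\sqrt d$ by (11). The update rule gives $[\alpha_ta_t]\le2R+\delta\le3R$. Therefore

$$d\alpha_t^2\le CR^2.\tag{13}$$

*Step 2: the restoring force is weak.* Let
$$\bar Y_{t,j}=\mathbb E[\tilde Y_{t,j}\mid\mathcal F_{t-j-1}],\qquad \Xi_{t,j}=\tilde Y_{t,j}-Y^0_{t,j}-\bar Y_{t,j}.$$
Then

$$a_t-a_t^0=\sum_{j\le t/2}\big((Y_{t,j}-\tilde Y_{t,j})+\bar Y_{t,j}+\Xi_{t,j}\big)+\sum_{j>t/2}(Y_{t,j}-Y^0_{t,j}).$$

The last sum has norm at most $C\sqrt d\,b^{t/2}\le R/\sigma$. We bound the other three parts after weighting by $\alpha_t$ and summing over $\mathcal I$.

*(i) Freezing error.* The terms $Y_{t,j}$ and $\tilde Y_{t,j}$ have the same numerator. So they differ coordinatewise by at most $Cb^j\Delta/Q_t$. Since $\|e_{k+1}-e_k\|\le C\alpha_k\sqrt d+\delta$ and $\sqrt d\,\delta\le R$,

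$$[Y_{t,j}-\tilde Y_{t,j}]\le\frac{Cb^j}\sigma\sum_{l=1}^j(d\alpha_{t-l}+R).$$

By (13) and the AM–GM inequality, $d\sum_{t\in\mathcal I,\,t\ge2l}\alpha_t\alpha_{t-l}\le A_2+ClR^2$. The total is at most $C(A_2+R^2+A_1R)/\sigma$.

*(ii) Conditional mean.* Given all samples except the one at time $t-j$, the term $\tilde Y_{t,j,i}$ is an odd function of $g_{t-j,i}$. Its Lipschitz constant is at most $\beta_1^j/\bar Q$, where $\bar Q$ is the frozen denominator with that gradient deleted.

The variable $g_{t-j,i}-e_{t-j,i}x_{t-j,i}^2$ is conditionally symmetric. Hence

$$\mathbb E|\bar Y_{t,j,i}|\le\beta_1^j\,\mathbb E\frac{|e_{t-j,i}|}{\bar Q}\le\frac{C\beta_1^j}\sigma\big(\mathbb Ee_{t-j,i}^2\big)^{1/2}.$$

So $[\bar Y_{t,j}]\le C\beta_1^jR/\sigma$, and the total is at most $CA_1R/\sigma$.

*(iii) Centered part.* By symmetry, $\mathbb E[Y^0_{t,j}\mid\mathcal F_{t-j-1}]=0$. Thus $\Xi_{t,j}$ is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t-j-1}$. For fixed $j$, terms more than $j$ steps apart are therefore orthogonal. By (2) and (11), $\mathbb E\,\Xi_{t,j,i}^2\le Cb^jR/\sigma$. It follows that

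$$\Big[\sum_{t\in\mathcal I,\,t\ge2j}\alpha_t\Xi_{t,j}\Big]^2\le C(2j+1)b^jA_2R/\sigma.$$

The total over $j$ is at most $C\sqrt{A_2R/\sigma}$.

*Step 3: the learning rate must be small.* The change in $e_t$ across $\mathcal I$ has norm $[\,\cdot\,]$ at most $2R$. Take $v$ in (12) to be the displacement of the target. Step 2 then gives

$$c_2\sqrt{A_2}\le2R+\frac C\sigma(A_1R+A_2+R^2)+C\sqrt{A_2R/\sigma}.\tag{14}$$

Choose a constant $\Gamma$ with $c_2\sqrt\Gamma\ge4$ and, by (13), $d\alpha_t^2\le\Gamma R^2$. Suppose $\Gamma R^2\le A_2\le2\Gamma R^2$. For small $R/\sigma$, (14) gives $4R\le3R+CA_1R/\sigma$. Thus $A_1\ge c\sigma$, and so $A_2\le CR^2A_1/\sigma$.

Any interval can be cut greedily into such intervals and one remainder with $A_2<\Gamma R^2$. So for every interval of large times with length $T$, Cauchy–Schwarz gives

$$\frac{dA_1^2}T\le A_2\le CR^2\Big(\frac{A_1}\sigma+1\Big).\tag{15}$$

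*Step 4: the learning rate must be large.* By symmetry $\mathbb Ea^0_{t,1}=0$, so (11) gives $|\mathbb Ea_{t,1}|\le CR/\sigma$. The first coordinate must keep up with the target, so

$$T\delta\le2R+CA_1R/\sigma.$$

For large $T$, this gives $A_1/T\ge c\sigma\delta/R$. In particular $A_1\to\infty$, and (15) gives $A_1/T\le CR^2/(d\sigma)$. Together these bounds yield $R^3\ge c\sigma^2d\delta$. ∎

### D.4 Proof of Proposition 3.3

For a unit vector $v$ and an integer $1\le k\le t$, use the path $\theta_s^*=(s-t+k)_+\,\delta v$. Then $\theta_t^*=k\delta v$, and only $k-1$ of the labels seen by $\theta_{t-1}$ depend on $v$.

First take $k=\lceil d/2\rceil$ and $v$ uniform on the sphere. Given the data, the component of $v$ orthogonal to those $k-1$ feature vectors is symmetric. So the mean squared error is at least $k^2\delta^2(d-k+1)/d\ge d^2\delta^2/8$. This suffices when $\tau\le d\delta$.

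If $\tau>d\delta$, we use Assouad's argument. Take $k=\lfloor(d\tau^2/\delta^2)^{1/3}\rfloor\ge1$ and $v$ uniform on $\{\pm d^{-1/2}\}^d$. Flipping one coordinate of $v$ changes the law of the data by Kullback–Leibler divergence

$$\sum_{l<k}\frac{(2l\delta)^2}{2d\tau^2}\le\frac23.$$

By Pinsker's inequality, any estimate of that coordinate has the wrong sign with probability at least $\frac12(1-3^{-1/2})$. Summing over coordinates, the mean squared error is at least $ck^2\delta^2\ge c(\tau^2d\delta)^{2/3}$. In this case that term dominates $d^2\delta^2$, which completes the proof. ∎
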